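# Meta-Learning in Zero-Sum Markov Games: A Short Proof of the Task-Similarity Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face a sequence of related Markov games can start each game from what they learned in earlier ones. For two-player zero-sum games, Mao et al. (NeurIPS 2023) quantified the gain by an initialization-dependent convergence bound and a resulting iteration complexity for meta-learning. In this paper, we give a short, self-contained proof of both results for the same algorithm. The proof uses the fact that within a stage the players face a fixed matrix game, so their regrets can be bounded without reference to the error in the value estimates. We recover the constants of the single-game bound, save a factor of the horizon by allowing a larger learning rate, and remove the polynomial dependence on the numbers of actions from the iteration complexity. The original statements need three amendments: a lower bound on the learning rate, a rule for one tie, and a logarithmic factor in the explicit meta-learning inequality. We show by example that the statements fail without them.

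## 1 Introduction

Learning agents often meet many variants of one game. Meta-learning exploits this by using past solutions to choose the initial policies for the next game. An analysis of such a scheme must bound the error in one game by the quality of the initialization, and then bound that quality by the similarity of the games.

Mao et al. [8] carried out this program for Markov games. Their main result concerns two-player zero-sum games and consists of these two steps [8, Theorems 1 and 2]. The first step takes five lemmas and imports an optimistic regret bound and a performance-difference lemma. Its central difficulty is a circular dependence: the value error is bounded by the players' regrets, which are in turn bounded by the value error. Controlling this loop leads to a learning rate of order $H^{-2}$, where $H$ is the horizon. The second step imports a regret theorem for Bregman losses.

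In this paper, we show that the loop can be removed. The algorithm freezes its value estimates during each stage. However inaccurate they are, the frozen estimates define a zero-sum matrix game, and in such a game the two regrets have a nonnegative sum. Each stage can therefore be analyzed on its own.

**Contributions.** 1) We prove the single-game theorem from one lemma on matrix games and one chain of inequalities, using only Pinsker's inequality and Hoeffding's lemma (Section 3.1). The proof allows a learning rate of order $H^{-1}$, which improves the rate from $\widetilde O(H^5/T)$ to $\widetilde O(H^4/T)$. 2) We derive the iteration complexity of meta-learning from one lemma on running averages, with the similarity metric of [8] and without its term linear in the numbers of actions (Section 3.2). 3) We give counterexamples that explain each departure from the printed statements (Appendix C). In particular, we do not prove the explicit inequality of [8, Theorem 2] as printed, because it is false. We prove two corrected forms of it.

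**Related Work.** The algorithm, the similarity metric, and the two-step plan are those of [8]. They build on meta-learning in normal-form games [4] and in online convex optimization [7]. Bounding the equilibrium gap through the equilibrium Q-functions, and propagating value errors backward, are ideas of [14]. The circular estimate comes from [13], where the Q-functions change at every iteration and the sum of the regrets is only approximately nonnegative. Summing errors over time at a cost of $1+1/H$ per step appears in [5, 14], and with stages in [15].

Our matrix-game lemma adapts the analysis of optimistic learning in [9, 10] and the use of nonnegative total regret in [1]. Close variants bound the individual regrets of optimistic gradient descent from a learned start [4] and of optimistic Hedge from the uniform start [11]. The version here allows any start and has no additive error. Our averaging lemma uses a standard comparison of the KL and Hellinger divergences [2, 12] and the be-the-leader argument [6], both of which we reprove. Two of our examples use an elementary variant of the regret lower bound in [11].

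## 2 Preliminaries

**Two-player zero-sum Markov game.** A game has horizon $H$, a finite state space $\mathcal S$, an initial state $s_1$, rewards $r_h(s,a,b)\in[0,1]$, and transition kernels $P_h$. The max-player has $A$ actions and the min-player has $B$ actions, where $AB\ge2$. We regard the policies $\mu_h(s),\nu_h(s)$ as probability vectors and $Q(s)=Q(s,\cdot,\cdot)$ as an $A\times B$ matrix. We write $P_hV$ for the expectation of $V$ at the next state. Logarithms are natural.

**Values and Nash equilibrium.** All value functions vanish at step $H+1$. The equilibrium values satisfy $Q_h^\star=r_h+P_hV_{h+1}^\star$, where $V_h^\star(s)$ is the value of the matrix game $Q_h^\star(s)$. The best-response value against $\nu$ is
$$V_h^{\dagger,\nu}(s)=\max_a\big[(r_h+P_hV_{h+1}^{\dagger,\nu})(s)\,\nu_h(s)\big]_a,$$
and $V_h^{\mu,\dagger}$ is defined symmetrically. Set $\text{NE-gap}(\mu,\nu)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)$.

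**Meta-learning.** The players meet $K$ games with the same horizon, states, and actions. They run a base algorithm with full information for $T\ge2$ iterations on each game. A meta-update chooses the initial policies between games.

## 3 Meta-Learning for Zero-Sum Markov Games

We treat a single game in Section 3.1 and a sequence of games in Section 3.2. The proofs are in Appendices A and B.

### 3.1 Initialization-Dependent Convergence in One Game

The base algorithm of [8] divides the $T$ iterations into $\bar\tau$ stages. Their lengths are $L_1=H$ and $L_{\tau+1}=\lfloor(1+1/H)L_\tau\rfloor$, except that the last is shortened to make the total $T$. We write its entropic mirror steps in multiplicative form, with the minus sign intended for the min-player.

> **Algorithm 1: Stage-based optimistic mirror descent [8]**
>
> **Input:** a learning rate $\eta$ and initial policies $\tilde\mu_h^\tau(s),\tilde\nu_h^\tau(s)$. Set $Q_h^1=0$.
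>
> For $\tau=1,\dots,\bar\tau$:
>
> 1. **Policy update.** For each $(h,s)$, put $Q=Q_h^\tau(s)$, $x_0=\hat x_0=\tilde\mu_h^\tau(s)$, and $y_0=\hat y_0=\tilde\nu_h^\tau(s)$. For $t=1,\dots,L_\tau$, set coordinatewise
> $$\begin{aligned}\hat x_t&\propto\hat x_{t-1}e^{\eta Qy_{t-1}},& x_t&\propto\hat x_te^{\eta Qy_{t-1}},\\ \hat y_t&\propto\hat y_{t-1}e^{-\eta Q^\top x_{t-1}},& y_t&\propto\hat y_te^{-\eta Q^\top x_{t-1}}.\end{aligned}\tag{1}$$
> Let $\bar\mu_h^\tau(s)$, $\bar\nu_h^\tau(s)$, and $v_h^\tau(s)$ be the averages of $x_t$, $y_t$, and $x_t^\top Qy_t$ over these $t$.
> 2. **Value update.** Set $Q_h^{\tau+1}=r_h+P_hv_{h+1}^\tau$, with $v_{H+1}^\tau=0$.
>
> **Output:** $\bar\mu=\frac1T\sum_\tau L_\tau\bar\mu^\tau$ and $\bar\nu=\frac1T\sum_\tau L_\tau\bar\nu^\tau$.

Let $\mu_h^{\tau,\dagger}(s)$ and $\nu_h^{\tau,\dagger}(s)$ be any best responses, pure or mixed, to $\bar\nu_h^\tau(s)$ and $\bar\mu_h^\tau(s)$ in the matrix game $Q_h^\tau(s)$. The quality of the initialization is measured by
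$$D_h^\tau=\max_s\Big\{\mathrm{KL}\big(\mu_h^{\tau,\dagger}(s)\,\|\,\tilde\mu_h^\tau(s)\big)+\mathrm{KL}\big(\nu_h^{\tau,\dagger}(s)\,\|\,\tilde\nu_h^\tau(s)\big)\Big\},\qquad D=\sum_{\tau,h}D_h^\tau.$$

Since $Q^1=0$, every strategy is a best response in the first stage, and [8] does not specify a choice. By the *first-stage rule* we mean that $\mu_h^{1,\dagger}(s)$ and $\nu_h^{1,\dagger}(s)$ are pure actions of least initial probability. Ties in later stages remain arbitrary.

**Theorem 1.** *Let $0<\eta\le1/(3H)$. For all initial policies and all choices of best responses,*
$$\text{NE-gap}(\bar\mu,\bar\nu)\le\frac{21HD}{\eta T}+\frac{7H^4}{T}.\tag{2}$$
*Suppose also that $\eta\ge1/(8H^2)$. Then the first-stage rule gives*
$$\text{NE-gap}(\bar\mu,\bar\nu)\le\frac{192H^3D}{T},\tag{3}$$
*and uniform initial policies give*
$$\text{NE-gap}(\bar\mu,\bar\nu)\le\frac{768H^5\log T\log(AB)}{T}.\tag{4}$$

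Bounds (3) and (4) are the two claims of [8, Theorem 1], with the same constants. They are stated there for every $\eta\le1/(8H^2)$, but they fail as $\eta\to0$ (Example 1). Bound (3) also fails if the first tie is broken arbitrarily (Example 2). Bound (2) covers both situations. With $\eta=1/(3H)$ and uniform initial policies, it gives the sharper rate $O(H^4\log T\log(AB)/T)$.

### 3.2 Convergence under Task Similarity

A superscript $k$ now marks the game. As in [8], let $\alpha=1/\sqrt K<1/2$. The first game starts from uniform policies, and later games start from
$$\tilde\mu^{k}=\frac{1-\alpha}{k-1}\sum_{j<k}\mu^{j,\dagger}+\frac\alpha A\mathbf 1,\qquad \tilde\nu^{k}=\frac{1-\alpha}{k-1}\sum_{j<k}\nu^{j,\dagger}+\frac\alpha B\mathbf 1,\tag{5}$$
separately for each $(\tau,h,s)$. Let $\mu^\star=\frac1K\sum_k\mu^{k,\dagger}$ and $\nu^\star=\frac1K\sum_k\nu^{k,\dagger}$. Written out using [8, Appendix B.3], the similarity metric is
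$$\Delta=\sum_{k,\tau,h}\Big\{\max_s\mathrm{KL}\big(\mu_h^{k,\tau,\dagger}(s)\,\|\,\mu_h^{\star,\tau}(s)\big)+\max_s\mathrm{KL}\big(\nu_h^{k,\tau,\dagger}(s)\,\|\,\nu_h^{\star,\tau}(s)\big)\Big\}.$$
Let $\Delta_\Sigma$ be the same quantity with sums over $s$ in place of the maxima.

**Theorem 2.** *Run Algorithm 1 on $K$ games with $1/(8H^2)\le\eta\le1/(3H)$, the meta-update (5), and the first-stage rule. Then $G=\frac1K\sum_k\text{NE-gap}(\bar\mu^k,\bar\nu^k)$ satisfies both*
$$G\le\frac{192H^5}{T}\left(\frac{15\log(ABK)\,\Delta}{KH^2}+\frac{16\log T\log(ABK)}{\sqrt K}\right)\tag{6}$$
*and*
$$G\le\frac{192H^5}{T}\left(\frac{\Delta_\Sigma}{KH^2}+\frac{4(A+B+4)\log T}{\sqrt K}\right).\tag{7}$$
*In particular, $G\le\varepsilon$ is reached with*
$$T=\widetilde O\left(\frac{H^3}{\varepsilon}\Big(\frac\Delta K+\frac{H^2}{\sqrt K}\Big)\right)\tag{8}$$
*iterations per game. Without the first-stage rule, (6) and (7) hold with $7H^4/T$ added.*

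The complexity (8) implies that of [8, Theorem 2], which has $A+B+H^2$ in place of $H^2$. As there, $\Delta$ is evaluated on the run and $\widetilde O$ hides logarithmic factors. The explicit inequality printed in that theorem is
$$G\le\frac{192H^5}{T}\left(\frac{\Delta}{KH^2}+\frac{10(A+B)\log K}{\sqrt KH^2}+\frac{16\log T\log(ABK)}{\sqrt K}\right).\tag{9}$$
Its derivation applies a regret bound for one triple $(\tau,h,s)$ to a sum of maxima over many triples. Example 3 shows that (9) is false with either $\Delta$ or $\Delta_\Sigma$.

Bound (6) keeps the last term of (9), deletes the middle term, and puts a logarithm on the first. This factor must grow like $\log A$ for a fixed large $K$, and like $\log K$ for fixed $A$ and $B$ (Examples 3 and 4). Bound (7) instead keeps the leading coefficient, at the cost of summing over states and enlarging the remainder.

## 4 Concluding Remarks

We have shown that stage-based value updates separate the analysis of a zero-sum Markov game into a matrix-game estimate and a linear recursion. The separation shortens the proof and permits a larger learning rate. We have not treated the results of [8] on potential games and general-sum games, and we do not know whether the factor $H^4$ is optimal for Algorithm 1.

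## A Technical Lemma

We use three classical inequalities.

- *Pinsker:* $\|x-y\|_1^2\le2\,\mathrm{KL}(x\|y)$.
- *Hoeffding:* $\log\mathbb E e^f-\mathbb Ef\le\|f\|_\infty^2/2$.
- *Hardy* [3]: $\sum_n\big(\frac1n\sum_{j\le n}a_j\big)^2\le4\sum_ja_j^2$ for $a_j\ge0$.

The following lemma is needed only for Theorem 2. Its two parts are independent, and part (a) alone yields (8).

**Lemma 1.** *(Running averages) Let $x_k(s)$, for $k\in[K]$ and $s\in\mathcal S$, be distributions on $A$ actions. Let $m_k=\frac1k\sum_{j\le k}x_j$, with $m_0$ uniform. Put $\tilde x_k=(1-\alpha)m_{k-1}+\frac\alpha A\mathbf 1$, where $\alpha=1/\sqrt K<1/2$. Then $F=\sum_k\max_s\mathrm{KL}(x_k(s)\|\tilde x_k(s))$ satisfies*

*(a)* $\displaystyle F\le15\log(AK)\sum_k\max_s\mathrm{KL}(x_k(s)\|m_K(s))+4\sqrt K\log(A\sqrt K)$;

*(b)* $\displaystyle F\le\sum_k\sum_s\mathrm{KL}(x_k(s)\|m_K(s))+(A+2)\sqrt K$.

*Proof of (a).* Let $\lambda=\log(A\sqrt K)$, so that $x_k\le e^\lambda\tilde x_k$. Then $F\le K\lambda$, which settles the case $K\le16$. Assume $K>16$.

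For distributions with $x\le e^\lambda y$ and $y>0$, we have
$$\mathrm{KL}(x\|y)\le2\|\sqrt x-\sqrt y\|_2^2+\lambda\|(\sqrt x-\sqrt y)_+\|_2^2.\tag{10}$$
Indeed, $\mathrm{KL}(x\|y)=\sum_ay_a\int_1^{z_a}4z\log z\,dz$ with $z_a=\sqrt{x_a/y_a}$. Now use $z\log z\ge z-1$ for $z\le1$, and $z\log z\le(z-1)(1+\lambda/2)$ for $1\le z\le e^{\lambda/2}$.

Put $c_k=\max_s\mathrm{KL}(x_k(s)\|m_K(s))$ and $C=\sum_kc_k$. Fix a state, and consider the unit vectors $u_k=\sqrt{x_k}$ and $w_k=\sqrt{\tilde x_k}$. The inequality $\log z\ge2(1-z^{-1/2})$ gives $\|u_k-\sqrt{m_K}\|_2^2\le c_k$. Hence $\|u_k-u_j\|_2\le\sqrt{c_k}+\sqrt{c_j}$.

For $k\ge2$, concavity of the square root gives $w_k\ge\frac{1-\alpha}{k-1}\sum_{j<k}u_j$. Therefore
$$\begin{aligned}\|u_k-w_k\|_2^2=2-2\langle u_k,w_k\rangle&\le2\alpha+2c_k+\frac2{k-1}\sum_{j<k}c_j,\\ \|(u_k-w_k)_+\|_2&\le\alpha+\sqrt{c_k}+\frac1{k-1}\sum_{j<k}\sqrt{c_j}.\end{aligned}$$
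Neither bound depends on the state. The first sums over $k$ to at most $2\sqrt K+(4+2\log K)C$. By Hardy's inequality, the squares of the second sum to at most $3(1+C+4C)$. Using (10) for $k\ge2$ and the bound $\lambda$ for $k=1$, we obtain
$$F\le(8+4\log K+15\lambda)C+4\lambda+4\sqrt K.$$
This proves (a), because $K>16$ gives $8\le3\log K$, $4\le\sqrt K$, and $4\le3\lambda$.

*Proof of (b).* At every state, $m_k\le m_{k-1}+\mathbf 1/k\le\beta_k\tilde x_k$, where $\beta_k=\max\{\frac1{1-\alpha},\frac A{\alpha k}\}$. Thus
$$F\le\sum_s\sum_k\mathrm{KL}(x_k(s)\|m_k(s))+\sum_k\log\beta_k.$$
The mean $m_k$ minimizes $y\mapsto\sum_{j\le k}\mathrm{KL}(x_j\|y)$, since this function is $k\,\mathrm{KL}(m_k\|y)$ plus a constant. Induction on the number of terms therefore gives $\sum_k\mathrm{KL}(x_k\|m_k)\le\sum_k\mathrm{KL}(x_k\|m_K)$. Finally, with $n=\lfloor A/\alpha\rfloor$,
$$\sum_k\log\beta_k\le2\alpha K+\log\frac{(A/\alpha)^n}{n!}\le2\alpha K+\frac A\alpha=(A+2)\sqrt K.\qquad\square$$

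## B Proofs for Section 3

### B.1 Proof of Theorem 1

*Proof.* Assume $D<\infty$. By induction on $\tau$, we have $0\le Q_h^\tau\le H-h+1$. Lemma 2 below therefore bounds each player's average regret at $(\tau,h,s)$ by $3D_h^\tau/(\eta L_\tau)$. Define
$$\xi_h^\tau=\|Q_h^\tau-Q_h^\star\|_\infty+\frac{3D_h^\tau}{\eta L_\tau},\qquad E_h=\sum_\tau L_\tau\xi_h^\tau,$$
with $\xi_{H+1}^\tau=0$. Replacing $Q_h^\tau$ by $Q_h^\star$ in the two regret bounds gives, at every state,
$$v_h^\tau-\xi_h^\tau\le\min_b\big[(Q_h^\star)^\top\bar\mu_h^\tau\big]_b\le V_h^\star\le\max_a\big[Q_h^\star\bar\nu_h^\tau\big]_a\le v_h^\tau+\xi_h^\tau.\tag{11}$$
The inner inequalities hold because $V_h^\star$ is the value of $Q_h^\star$. This chain controls both the gap and the value error.

*The gap.* By (11), every entry of $Q_h^\star\bar\nu_h^\tau$ is at most $V_h^\star+2\xi_h^\tau$. Averaging over the stages, every entry of $Q_h^\star\bar\nu_h$ is at most $V_h^\star+2E_h/T$. Backward induction in the best-response equation gives $V_h^{\dagger,\bar\nu}\le V_h^\star+\frac2T\sum_{j\ge h}E_j$. Adding the symmetric bound for $\bar\mu$ yields
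$$\text{NE-gap}(\bar\mu,\bar\nu)\le\frac4T\sum_hE_h.\tag{12}$$

*The value error.* By (11), $\|Q_h^{\tau+1}-Q_h^\star\|_\infty\le\|v_{h+1}^\tau-V_{h+1}^\star\|_\infty\le\xi_{h+1}^\tau$. Also $L_1\|Q_h^1-Q_h^\star\|_\infty\le H^2$ and $L_{\tau+1}\le(1+1/H)L_\tau$. Summing over the stages gives
$$E_h\le H^2+\frac3\eta\sum_\tau D_h^\tau+\Big(1+\frac1H\Big)E_{h+1}.$$
Since $\sum_{j=0}^{H-1}(1+1/H)^j\le(e-1)H\le7H/4$, unrolling this recursion gives
$$\sum_hE_h\le\frac{7H}4\Big(H^3+\frac{3D}\eta\Big).$$
Together with (12), this proves (2).

*The special cases.* The first-stage rule gives $D\ge H\log(AB)\ge H\log2$. For $\eta\ge1/(8H^2)$, the right side of (2) is then at most $(168+11)H^3D/T$, which proves (3).

To count the stages, put $q=1+1/(2H)$. Before the last stage is shortened, $L_{\tau+1}=L_\tau+\lfloor L_\tau/H\rfloor\ge qL_\tau$. Hence $T\ge1+\sum_{j=0}^{\bar\tau-2}q^j\ge q^{\bar\tau-1}$. As $q^H\ge3/2$ and $T\ge2$,
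$$\bar\tau\le1+2.5H\log T\le4H\log T.\tag{13}$$
Uniform initial policies thus have $D\le4H^2\log T\log(AB)$. The choice of best responses does not affect a single run, so we may apply (3) to obtain (4). $\square$

### B.2 Supporting Lemma for Section 3

**Lemma 2.** *(One stage) Run (1) for $L$ iterations on a matrix $Q\in[0,H]^{A\times B}$, with $0<\eta\le1/(3H)$. Let $\bar x,\bar y,v$ be the averages of $x_t,y_t,x_t^\top Qy_t$ over $t=1,\dots,L$. Let $x^\dagger,y^\dagger$ be best responses to $\bar y,\bar x$, and put $d=\mathrm{KL}(x^\dagger\|x_0)+\mathrm{KL}(y^\dagger\|y_0)$. Then*
$$\max_a[Q\bar y]_a-v\le\frac{3d}{\eta L},\qquad v-\min_b[Q^\top\bar x]_b\le\frac{3d}{\eta L}.$$

*Proof.* Assume $d<\infty$. Actions of zero initial probability are used neither by the iterates nor by the best responses, so we may delete them. Let $R_1,R_2$ be the two left sides multiplied by $\eta L$. Since $\max_a[Q\bar y]_a\ge\bar x^\top Q\bar y\ge\min_b[Q^\top\bar x]_b$, we have
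$$R_1+R_2\ge0.\tag{14}$$
Extend (1) by one step, and define
$$X^+=\sum_{t=1}^L\mathrm{KL}(x_t\|\hat x_{t+1}),\qquad X^-=\sum_{t=1}^L\mathrm{KL}(x_t\|\hat x_t).$$
Define $Y^\pm$ likewise, and let $Z^\pm=X^\pm+Y^\pm$. We argue for the max-player. The same estimates hold for the min-player, who maximizes the payoffs $H-Q_{ab}$. Put $g_t=\eta Qy_t$, and note that $1\le e^{g_t}\le2$ coordinatewise.

*Step 1: Telescoping.* The vectors $g_t$ and $\log(\hat x_{t+1}/\hat x_t)$ differ by a constant. So for every distribution $u$,
$$\langle u-x_t,g_t\rangle=\mathrm{KL}(u\|\hat x_t)-\mathrm{KL}(u\|\hat x_{t+1})+\mathrm{KL}(x_t\|\hat x_{t+1})-\mathrm{KL}(x_t\|\hat x_t).$$
Take $u$ to be $\hat x_1$ conditioned on the support $M$ of $x^\dagger$. It is also a best response to $\bar y$. With $p=x_0(M)$, we have $1/\hat x_1(M)\le1+2(1-p)/p\le p^{-2}$. Thus $\mathrm{KL}(u\|\hat x_1)\le2\log(1/p)\le2\,\mathrm{KL}(x^\dagger\|x_0)$, where the last step is Jensen's inequality. Summing the identity over $t$ gives
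$$R_1\le2\,\mathrm{KL}(x^\dagger\|x_0)+X^+-X^-.\tag{15}$$

*Step 2: Movement.* For $t\ge2$, the triangle inequality through $\hat x_t$ and Pinsker's inequality give
$$\|x_t-x_{t-1}\|_1^2\le4\,\mathrm{KL}(x_t\|\hat x_t)+4\,\mathrm{KL}(x_{t-1}\|\hat x_t).$$
For $t=1$, let $\rho=x_1/\hat x_1\ge1/2$. Then $x_0$ is the normalization of $\hat x_1/\rho$, whose total mass is at least one by Jensen's inequality. Hence $x_0-\hat x_1\le(\hat x_1-x_1)/\rho$. Summing positive parts gives $\|x_0-\hat x_1\|_1\le2\|x_1-\hat x_1\|_1$, and so $\|x_1-x_0\|_1^2\le18\,\mathrm{KL}(x_1\|\hat x_1)$. Altogether,
$$\sum_{t=1}^L\|x_t-x_{t-1}\|_1^2\le18(X^++X^-).\tag{16}$$

*Step 3: Absorption.* We have $\hat x_{t+1}\propto x_te^{g_t-g_{t-1}}$. Subtracting $H/2$ from every entry of $Q$ shows that $\|g_t-g_{t-1}\|_\infty\le\frac16\|y_t-y_{t-1}\|_1$. By Hoeffding's lemma,
$$\mathrm{KL}(x_t\|\hat x_{t+1})\le\tfrac1{72}\|y_t-y_{t-1}\|_1^2.$$
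Summing over $t$ and both players, and using (16), gives $Z^+\le\frac14(Z^++Z^-)$. On the other hand, (14) and (15) give $Z^-\le2d+Z^+$. Therefore
$$3Z^+\le Z^-\le2d+Z^+,$$
so $Z^+\le d$. Now (15) and its counterpart yield $R_1,R_2\le2d+Z^+\le3d$. $\square$

### B.3 Proof of Theorem 2

*Proof.* Let $D^{(k)}$ be the value of $D$ in game $k$. By (3), $G\le\frac{192H^3}{KT}\sum_kD^{(k)}$. Bound the maximum in each $D_h^\tau$ by the sum of the two players' maxima. Then apply Lemma 1 to each player's best responses at each of the $H\bar\tau$ pairs $(\tau,h)$. The lemma holds for every sequence, so it does not matter that the best responses depend on the initial policies. Its two parts give
$$\begin{aligned}\sum_kD^{(k)}&\le15\log(ABK)\,\Delta+4H\bar\tau\sqrt K\log(ABK),\\ \sum_kD^{(k)}&\le\Delta_\Sigma+H\bar\tau(A+B+4)\sqrt K.\end{aligned}$$
With (13), these prove (6) and (7), and (8) follows from (6). Without the first-stage rule, use (2) in place of (3). $\square$

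## C Counterexamples to the Unamended Statements

The proofs above do not depend on this appendix. In every example $B=1$. At the last step, one *good* action has reward 1 and all other actions have reward 0. Except in Example 1, $\eta=1/(8H^2)$.

**Example 1 (small learning rate).** Take $H=|\mathcal S|=1$, $A=2$, and uniform initial policies. For fixed $T$, the gap tends to $1/2$ as $\eta\to0$. This violates (3) and (4) when $T$ is large.

**Example 2 (the first tie).** In the same game, choose the bad action as the first-stage best response. Put initial mass $1-\delta$ on the bad action in stage 1 and on the good action afterward. Then $D=\bar\tau\log\frac1{1-\delta}$, while the gap is at least $(1-\delta)/T$. So (3) fails as $\delta\to0$.

Repeating this game $K$ times with (5) and the same tie-breaking gives $\Delta=0$ and $G\ge1/(2T)$. Thus a term that does not vanish with $K$ is needed when ties are arbitrary.

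The remaining examples share one estimate. Suppose that, at the state reached at step $H$, the good action has initial probability at most $p$ in every stage $\tau\ge2$. By (1), its probability at iteration $t$ of such a stage is at most $pe^{\eta(t+1)}$. Each iteration with $t\le\frac1\eta\log\frac1{2p}-1$ therefore loses at least $1/2$. As $T\to\infty$, all but boundedly many stages contain all these iterations, so
$$\liminf_{T\to\infty}\frac T{\bar\tau}\,\text{NE-gap}(\bar\mu,\bar\nu)\ge\frac1{2\eta}\log\frac1{2p}-1.\tag{17}$$
Also $T\le H2^{\bar\tau}$, so $\limsup_T(\log T)/\bar\tau\le1$. Below we suppose that (9) holds with $\gamma\Delta$ in place of $\Delta$, multiply it by $T/\bar\tau$, and let $T\to\infty$. Its middle term then disappears.

**Example 3 (many actions).** Take $H=|\mathcal S|=1$, $K=10^6$, and $A\ge K$. Let action $k$ be good in game $k$. Then (17) applies to every game with $p=1/A$. Since $\mu^\star\ge\mu^{k,\dagger}/K$, we have $\Delta=\Delta_\Sigma\le K\bar\tau\log K$ under any tie-breaking. We obtain
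$$4\log(A/2)-1\le192\gamma\log K+3.072\log(AK).$$
Hence $\gamma=\Omega(\log A)$ as $A\to\infty$. In particular, (9) is false.

**Example 4 (many states).** Take $H=A=2$, $\mathcal S=[n]$, and $K=3n^2$, with zero rewards at step 1. At step 2 and state $s$, action 1 is good in games $k\le n^2+(s-1)n$, and action 2 is good afterward. In the $n$ games just after this switch, every transition leads to $s$. In all games not covered by this rule, every transition leads to state 1.

In the $K/3$ games that follow a switch, (17) applies with $p=2/n$, because the good action has initial probability at most $1/n+\alpha$.

At every state, each action is good in at least a third of the games. So each pair $(\tau,2)$ with $\tau\ge2$ contributes at most $K\log3$ to $\Delta$. At the other pairs $(\tau,h)$, both actions tie. Break these ties identically across states, which is compatible with the first-stage rule. Each such pair then contributes at most $K\log2$. Thus $\Delta\le2K\bar\tau\log3$, and we obtain
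$$\frac{16\log(n/4)-1}{3}\le1536\Big(2\gamma\log3+\frac{64\log(2K)}{\sqrt K}\Big).$$
Hence $\gamma=\Omega(\log K)$ as $n\to\infty$, which matches the order of the factor in (6).
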